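# Local Hardy–Krause variation and the risk of entirely monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator (LSE) of an entirely monotone function of $d$ variables observed on a lattice of $n$ points. Fang, Guntuboyina and Sen bounded its risk in terms of the total Hardy–Krause variation. We prove a sharp oracle inequality in terms of the variations on dyadic boxes, assuming only that the errors have a moment of order $p>2$. For Gaussian errors, the bound is attained up to logarithmic factors at every entirely monotone function, and the LSE is locally minimax up to a factor $(\log n)^d$ at every such function. One special case is the earlier bound with the factor $(\log n)^{3d/2}(\log\log n)^{(2d-1)/2}$ in its second term replaced by $(\log n)^d$, which is the exact order. Another is the rate $k(\log n)^d/n$ for entirely monotone functions made of $k$ rectangles in arbitrary position, where the earlier adaptive bound can be of order $k^d/n$ or larger.

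## 1. Introduction

Suppose that a function $f^*:[0,1]^d\to\mathbb R$ is observed through
$$y_i=f^*(x_i)+\xi_i,$$
where the $x_i$ run through the lattice $\prod_{j=1}^d\{0,1/n_j,\dots,(n_j-1)/n_j\}$ of $n=n_1\cdots n_d$ points and the errors $\xi_i$ are independent with mean zero. The accuracy of an estimator $\hat f$ is measured by
$$\mathcal R(\hat f,f^*)=\mathbb E\,\mathcal L(\hat f,f^*),\qquad \mathcal L(f,g)=\frac1n\sum_i\big(f(x_i)-g(x_i)\big)^2 .$$
When $d=1$ and $f^*$ is nondecreasing, the risk of the isotonic LSE is well understood. Its worst case is of order $n^{-2/3}$ [19], it is nearly parametric at step functions [2, 8], and its order at each individual $f^*$ is known [17].

Fang, Guntuboyina and Sen [12] extended isotonic regression to $d\ge2$ through the class $\mathcal F_{\rm EM}$ of *entirely monotone* functions. These are the functions whose mixed differences in every nonempty set of distinct coordinates are nonnegative. Multivariate distribution functions are the main example. Let $\hat f_{\rm EM}$ be the LSE over this class. For $N(0,\sigma^2)$ errors, $f^*\in\mathcal F_{\rm EM}$ and $V^*=f^*(\mathbf 1)-f^*(\mathbf 0)$, their main theorem [12, Theorem 4.1] states that
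$$\mathcal R(\hat f_{\rm EM},f^*)\le C_d\Big(\frac{\sigma^2V^*}{n}\Big)^{\frac23}\Big(\log\Big(2+\frac{V^*\sqrt n}{\sigma}\Big)\Big)^{\frac{2d-1}3}+C_d\frac{\sigma^2}n(\log en)^{\frac{3d}2}\big(\log(e\log en)\big)^{\frac{2d-1}2}.\tag{1}$$
If $f^*$ is constant on the cells of a product grid with $k(f^*)$ cells, the risk is also at most $k(f^*)$ times the second term of (1) [12, Theorem 4.4].

These bounds can miss the risk by a power of $n$. Take $d\ge2$ and equal $n_j$, and let $f^*$ be the distribution function of $k\asymp n^{1/(3d)}$ lattice points, no two of which share a coordinate. Then $V^*\asymp1$ and $k(f^*)\asymp n^{1/3}$, so both bounds are $n^{-2/3}$ up to logarithms. We shall see that the risk is at most $Cn^{-1+1/(3d)}(\log en)^d$.

Our aim is to identify the feature of $f^*$ that governs the risk. Put
$$\Lambda=\prod_{j=1}^d\log(en_j)\le(\log en)^d .$$
Let $N(f)$ count the dyadic boxes on which the variation of $f$ exceeds the standard error of a local average. We define it in Section 2, together with a refinement $K(f)\le CN(f)$. The main result, Theorem 3.1, is that for every $f^*$,
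$$\mathcal R(\hat f_{\rm EM},f^*)\le\inf_{f\in\mathcal F_{\rm EM}}\Big\{\mathcal L(f,f^*)+C\frac{\sigma^2}nK(f)\Big\},\tag{2}$$
provided $\mathbb E|\xi_i|^p\le\sigma^p$ for some $p>2$. This improves the earlier theory in three ways.

First, (2) implies (1) with the second term reduced to $C\sigma^2\Lambda/n$, and it does so for heavy-tailed, heteroscedastic errors (Corollary 3.2). The new second term is optimal: under Gaussian errors the risk is at least $c\sigma^2\Lambda/n$ at every $f^*\in\mathcal F_{\rm EM}$.

Second, the risk is at most $C\sigma^2k\Lambda/n$ whenever $f^*\in\mathcal F_{\rm EM}$ is a linear combination of indicators of $k$ rectangles (Corollary 3.3). No grid structure, separation or minimum size is needed.

Third, (2) is never loose by more than logarithms. For Gaussian errors and every $f^*\in\mathcal F_{\rm EM}$,
$$c\,\frac{\sigma^2N(f^*)}{n\Lambda^{9/2}}\le\mathcal R(\hat f_{\rm EM},f^*)\le C\,\frac{\sigma^2N(f^*)}n$$
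(Theorem 3.4). Moreover, no estimator improves on the LSE by more than a factor $C\Lambda$ uniformly over a small neighborhood of $f^*$ (Theorem 3.5).

Section 2 contains the definitions and Section 3 the results. Earlier work is discussed in Section 4. The risk results are proved in Section 5, using lemmas whose proofs are collected in Section 6.

## 2. Entire monotonicity and local variation

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and, where it appears, on $p$. The integers $n_j\ge1$ are arbitrary, and $\|\cdot\|$ is the Euclidean norm.

It is convenient to number the design points from the top corner. Let $\mathbb L=\prod_j\{1,\dots,n_j\}$ and $x_i=(1-i_1/n_1,\dots,1-i_d/n_d)$ for $i\in\mathbb L$. Thus $\mathbf n=(n_1,\dots,n_d)$ labels the origin. We identify a function $f$ with the vector $\theta=(f(x_i))_{i\in\mathbb L}$, and write $\theta^*$ and $\hat\theta$ for the vectors of $f^*$ and $\hat f_{\rm EM}$.

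For $z\in\mathbb L$, let $a_z$ be the indicator of $\{i\in\mathbb L:i\le z\}$, in the coordinatewise order. Every $\theta$ has a unique expansion
$$\theta=\sum_{z\in\mathbb L}\beta_za_z,\qquad \beta_z=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}\,\theta_{z+e},$$
where $\theta$ is taken to vanish off $\mathbb L$. By [12, Proposition 3.2], the entirely monotone functions correspond to the cone
$$\mathcal C=\{\theta:\beta_z\ge0\text{ for all }z\ne\mathbf n\},$$
and $\hat\theta$ is the projection of $y$ onto $\mathcal C$. The intercept $\beta_{\mathbf n}$ is unconstrained. For $f\in\mathcal F_{\rm EM}$, the Hardy–Krause variation on the lattice is
$$V(f)=\sum_{z\ne\mathbf n}\beta_z\le f(\mathbf 1)-f(\mathbf 0).$$

We now localize this quantity. A *dyadic interval* is a set $[k2^s,(k+1)2^s)$ with integers $k\ge1$ and $s\ge0$. We call $k$ its *position*. The intervals with position one are the maximal ones, and we call them *roots*. Let $\bar n_j$ be the least power of two with $\bar n_j\ge n_j$. Let $\mathcal D$ be the set of *boxes* $R=I_1\times\dots\times I_d$ with dyadic sides $I_j\subseteq[1,2\bar n_j)$. The *shape* of $R$ is its vector of side lengths, and $|R|$ is its volume. Define the plateau functions
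$$P_I(u)=\Big(1-\frac{2\,\mathrm{dist}(u,I)}{|I|}\Big)_+,\qquad P_R(z)=\prod_jP_{I_j}(z_j).$$
So $P_R$ equals one on $R$ and is positive exactly on the open concentric box with doubled sides.

**Definition 2.1 (Local signal-to-noise ratio).** For $f\in\mathcal F_{\rm EM}$ and $R\in\mathcal D$, put
$$t_R=t_R(f)=\frac{\sqrt{|R|}}\sigma\sum_{z\in\mathbb L}\beta_zP_R(z)\quad\text{if }P_R(\mathbf n)=0,$$
and $t_R=\infty$ otherwise. Let $N(f)=\#\{R\in\mathcal D:t_R>1\}$.

The convention $t_R=\infty$ treats the free intercept as an atom of infinite mass.

**Definition 2.2 (Local complexity).** Let $\varphi(t)=t^{2/3}(\log(2+t))^{(2d-1)/3}$, with $\varphi(\infty)=\infty$. For $\mathcal A\subseteq\mathcal D$, let $\mathcal M(\mathcal A)$ be the set of inclusion-maximal members of $\mathcal D\setminus\mathcal A$. Put
$$K(f)=\min_{\mathcal A\subseteq\mathcal D}\Big\{\#\mathcal A+\sum_{M\in\mathcal M(\mathcal A)}\varphi(t_M)\Big\}.$$

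Each box in $\mathcal A$ costs one parameter, and each maximal remaining box is charged the worst-case rate for its own variation. The following elementary facts are proved in Section 6.1.

**Lemma 2.1.**

1. If $R\subseteq R'$, then $P_R\le P_{R'}$ and $t_R\le t_{R'}$.
2. For each point $z$, at most $2^d$ boxes of any given shape have $P_R(z)>0$.
3. There are at most $C\Lambda$ shapes. The number of boxes with $t_R=\infty$ lies between $c\Lambda$ and $C\Lambda$.
4. Each member of $\mathcal M(\mathcal A)$ is a product of roots or one half of a member of $\mathcal A$. Hence $\#\mathcal M(\mathcal A)\le C\Lambda+2d\,\#\mathcal A$.
5. $c\Lambda\le K(f)\le CN(f)$.

## 3. Risk results

### 3.1. Upper bounds

In this subsection we assume that, for some $p>2$,
$$\text{the }\xi_i\text{ are independent},\qquad\mathbb E\xi_i=0,\qquad\mathbb E|\xi_i|^p\le\sigma^p.\tag{3}$$
The results also hold for $N(0,\sigma^2)$ errors. Indeed, these satisfy (3) with $p=3$ and $2\sigma$ in place of $\sigma$, and $K(f)$ is nonincreasing in $\sigma$.

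**Theorem 3.1.** *Under (3), for every $f^*:[0,1]^d\to\mathbb R$,*
$$\mathcal R(\hat f_{\rm EM},f^*)\le\inf_{f\in\mathcal F_{\rm EM}}\Big\{\mathcal L(f,f^*)+C\frac{\sigma^2}nK(f)\Big\}.$$
*In particular, the same bound holds with $N(f)$ in place of $K(f)$.*

The smallest admissible choice of $\mathcal A$ gives a stronger form of (1).

**Corollary 3.2.** *Every $f\in\mathcal F_{\rm EM}$ satisfies $K(f)\le C\varphi(V(f)\sqrt n/\sigma)+C\Lambda$. Hence, under (3), for $f^*\in\mathcal F_{\rm EM}$,*
$$\mathcal R(\hat f_{\rm EM},f^*)\le C\Big(\frac{\sigma^2V^*}{n}\Big)^{\frac23}\Big(\log\Big(2+\frac{V^*\sqrt n}{\sigma}\Big)\Big)^{\frac{2d-1}3}+C\frac{\sigma^2}n\prod_{j=1}^d\log(en_j).$$

When the variation is unevenly spread, the gain is polynomial.

**Corollary 3.3.** *Assume (3), and let $f^*\in\mathcal F_{\rm EM}$ have coefficients $\beta^*_z$.*

*(a) Suppose that at most $k\ge1$ of the $\beta_z^*$ are nonzero, or that $f^*$ is a linear combination of indicators of $k$ axis-parallel rectangles. Then*
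$$\mathcal R(\hat f_{\rm EM},f^*)\le C\frac{\sigma^2k\Lambda}n .$$

*(b) Let $0<\gamma\le1$ and $\sum_{z\ne\mathbf n}(\beta_z^*)^\gamma\le V^\gamma$. Then, with $C_\gamma$ depending also on $\gamma$,*
$$\mathcal R(\hat f_{\rm EM},f^*)\le C_\gamma\Big(\frac{\sigma^2V^\gamma}n\Big)^{\frac2{2+\gamma}}\Big(\log\Big(2+\frac{V\sqrt n}\sigma\Big)\Big)^{d-1}+C_\gamma\frac{\sigma^2\Lambda}n .$$

Part (a) covers every partition of the cube into $k$ rectangles, including those produced by decision trees. For a product grid it improves the logarithmic factor in [12, Theorem 4.4]. Part (b) gives a scale of rates between $n^{-2/3}$ and $n^{-1}$, all achieved without tuning. For $d=\gamma=1$ it has the form of Zhang's bound [19].

**Remark 3.1 (Further constraints).** The proof of Theorem 3.1 applies to the LSE over any closed convex subset of $\mathcal C$, with the infimum taken over that subset. Since (3) allows centered Bernoulli errors, this includes least squares estimation of a distribution function from current status data on a lattice.

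### 3.2. Lower bounds

In this subsection the errors are independent $N(0,\sigma^2)$.

**Theorem 3.4.** *For every $f^*\in\mathcal F_{\rm EM}$,*
$$\mathcal R(\hat f_{\rm EM},f^*)\ge c\,\frac{\sigma^2}n\max\Big\{\Lambda,\ \frac{N(f^*)}{\Lambda^{9/2}}\Big\}.$$

Taking $f^*=0$ here and in Corollary 3.2 shows that the statistical dimension of $\mathcal C$ has exact order $\prod_j\log(en_j)$.

To compare the LSE with other estimators, consider the neighborhood
$$\mathcal U(f^*)=\big\{\theta\in\mathcal C:\ 2\theta^*-\theta\in\mathcal C,\ \ \|\theta-\theta^*\|^2\le\sigma^2N(f^*)\big\}.$$
Its members satisfy $0\le\beta_z\le2\beta_z^*$ for $z\ne\mathbf n$. An estimator designed for $\mathcal U(f^*)$ therefore knows, among other things, where the coefficients can be nonzero.

**Theorem 3.5.** *For every $f^*\in\mathcal F_{\rm EM}$, with the infimum over all estimators,*
$$c\,\frac{\sigma^2N(f^*)}{n\Lambda}\le\inf_{\tilde f}\sup_{f\in\mathcal U(f^*)}\mathcal R(\tilde f,f)\le\sup_{f\in\mathcal U(f^*)}\mathcal R(\hat f_{\rm EM},f)\le C\frac{\sigma^2N(f^*)}n .$$

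We close the section with the idea behind Theorem 3.1. Expand the partial sums of the noise in hat functions attached to dyadic boxes. The terms attached to boxes of $\mathcal A$ are treated as free parameters. All terms attached to sub-boxes of a given $M\in\mathcal M(\mathcal A)$ are bounded at once by a multiple of the single function $P_M$. Because the coefficients of the LSE are nonnegative, such a pointwise bound suffices. The boxes $M$ overlap heavily, but the mixed differences of the functions $P_M$ are almost orthogonal, so the overlap costs only a constant. This is why no partition of the lattice is needed.

## 4. On the relation to earlier risk bounds

The bound (1) was obtained from the entropy estimate of Blei, Gao and Li [5]. Its first term is minimax optimal for $d=2$ [12, Theorem 4.2]. For $d\ge3$, the question of the correct logarithmic power was traced in [12] to the small ball problem for the Brownian sheet. Bilyk, Neumayer and Ullrich [4] have now solved that problem, and the answer is the exponent corresponding to the upper bound. One should therefore not expect a smaller power than $(2d-1)/3$ in the worst case, and Corollary 3.2 keeps it.

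Later work has treated variation-constrained estimators under random design [3, 15]. The multivariate adaptation results we know of depend on the arrangement of the pieces. Those for totally concave regression [14] count the cells of a product grid, as in [12]. Those of Ortelli and van de Geer [16] concern penalized estimators and involve the geometry of the jump locations. For heavy-tailed errors, the general theory of Han and Wellner [13] needs about three moments for classes with entropy of order $\epsilon^{-1}$.

For Gaussian errors, Chatterjee [7] expresses the risk of a convex-constrained LSE at any signal through localized Gaussian widths, which must then be evaluated. Explicit signal-by-signal results are known for univariate isotonic regression [8, 17, 19], where they are sharper than ours. We know of none for $\hat f_{\rm EM}$ with $d\ge2$. The count $N(f)$ resembles the ideal wavelet risk of Donoho and Johnstone [10].

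Several tools below are borrowed. The basic inequality (8) is the one used by Bellec [2]. Bounding the risk by constructing an element of the polar cone is standard [1]. Fitting the noise exactly on some coordinates and bounding the remainder pointwise is in the spirit of [9, 16]. The hat functions are a variant of the Faber–Schauder basis used for sparse grids [6]. The layer estimate (11) is a local form of an argument of Dunker, Kühn, Lifshits and Linde [11].

Two limitations remain. We do not determine the exact logarithmic factor at a general $f^*$, and the proofs use the product structure of the design.

## 5. Proofs of risk results

By scaling, we take $\sigma=1$ from now on. For $r\in\{0,1,\dots\}^d$ we write $|r|=r_1+\dots+r_d$.

### 5.1. Preliminaries

**Hat functions.** Fix a coordinate $j$ and an integer $1\le m\le\bar n_j$. Let $2^s$ be the largest power of two dividing $m$. We define a dyadic interval $I(m)$, a sequence $\psi_m$, and a piecewise linear hat function $H_m$ with peak value one at $m$.

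- If $m=2^s$, then $I(m)=[m,2m)$, $\psi_m=\mathbb I_{(0,m]}$, and $H_m$ has support $[m/2,2m]$.
- Otherwise $I(m)=[m-2^s,m+2^s)$, $\psi_m=\frac12\big(\mathbb I_{(m-2^s,m]}-\mathbb I_{(m,m+2^s]}\big)$, and $H_m$ has support $[m-2^s,m+2^s]$.

Any function $F$ on $\{1,\dots,\bar n_j\}$ is recovered by interpolating linearly between the powers of two and then adding the successive midpoint corrections
$$\Big\{F(m)-\tfrac12F(m-2^s)-\tfrac12F(m+2^s)\Big\}H_m .$$
For $F(z)=\mathbb I\{i\le z\}$ this reads $\mathbb I\{i\le z\}=\sum_m\psi_m(i)H_m(z)$.

For a multi-index $m\in\prod_j\{1,\dots,\bar n_j\}$, let $H_m$ and $\psi_m$ be the tensor products, with $\psi_m$ restricted to $\mathbb L$, and let $R(m)=\prod_jI(m_j)\in\mathcal D$. The partial sums of the noise then satisfy
$$W(z):=\langle\xi,a_z\rangle=\sum_mc_mH_m(z)\quad(z\in\mathbb L),\qquad c_m=\langle\xi,\psi_m\rangle .\tag{4}$$
We use three properties, each of which can be checked one coordinate at a time.

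- **(H1)** Each box equals $R(m)$ for at most $2^d$ indices $m$. Also $\|\psi_m\|_\infty\le1$ and $\|\psi_m\|^2\le|R(m)|$.
- **(H2)** The sum of the $H_m$ for which $R(m)$ has a given shape is at most $2^d$ everywhere.
- **(H3)** If $R(m)\subseteq M\in\mathcal D$, then $H_m(z)=P_M(z)H_m(z')$, where $z'$ is the point of the closure $\overline M$ nearest to $z$.

For (H3), note that a hat of the second kind vanishes outside the interior of the corresponding side of $M$. For a hat of the first kind, that side must be the root $[m,2m)$. The hat then agrees with the plateau of this root to the left of $m$, and vanishes from $2m$ on.

For a function $F$ that vanishes whenever one of its arguments is zero, define $\Delta F\in\mathbb R^{\mathbb L}$ by $(\Delta F)_i=\sum_{e\in\{0,1\}^d}(-1)^{|e|}F(i-e)$. Then
$$F(z)=\langle\Delta F,a_z\rangle\qquad(z\in\mathbb L).\tag{5}$$
This applies to all $H_m$ and $P_R$. The next lemma is proved in Section 6.2.

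**Lemma 5.1.** *Let $(e_k)$ be any one of the three families*
$$\big(|R(m)|^{-1/2}\psi_m\big)_m,\qquad\big(|R(m)|^{1/2}\Delta H_m\big)_m,\qquad\big(|R|^{1/2}\Delta P_R\big)_{R\in\mathcal D}.$$
*Then $\|\sum_k\alpha_ke_k\|^2\le C\sum_k\alpha_k^2$ for all real $\alpha_k$. Equivalently, $\sum_k\langle w,e_k\rangle^2\le C\|w\|^2$ for all $w$.*

**Brackets.** Fix $\theta\in\mathcal C$, with coefficients $\beta_z$ and ratios $t_R$, and put
$$\Gamma(\theta)=\sup_{\theta'\in\mathcal C}\big\{2\langle\xi,\theta'-\theta\rangle-\|\theta'-\theta\|^2\big\}\ge0 .$$
For $\mathcal G\subseteq\mathcal D$, let $W_{\mathcal G}$ be the part of the sum (4) with $R(m)\in\mathcal G$. A *bracket* for $W_{\mathcal G}$ is a collection of random variables $\alpha_m$, for $R(m)\in\mathcal G$, and $b_R\ge0$, for $R\in\mathcal G$ with $t_R<\infty$, such that
$$\Big|W_{\mathcal G}-\sum_m\alpha_m|R(m)|^{1/2}H_m\Big|\le\sum_Rb_R|R|^{1/2}P_R\quad\text{on }\mathbb L.\tag{6}$$
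Its *cost* is
$$\mathbb E\Big[\sum_m\alpha_m^2+\sum_R\big(b_R^2+b_Rt_R\big)\Big].$$
Brackets for disjoint families combine into a bracket for the union, and their costs add. The following lemma is proved in Section 6.3.

**Lemma 5.2.** *$\mathbb E\,\Gamma(\theta)$ is at most $C$ times the cost of any bracket for $W=W_{\mathcal D}$.*

For $M\in\mathcal D$, put $N_M=\#\{R\in\mathcal D:R\subseteq M,\ t_R>1\}$. This is zero when $t_M\le1$. The remaining case is treated in Section 6.4.

**Lemma 5.3.** *If $1<t=t_M<\infty$ and $\kappa=|M|t^{-2/3}$, then*
$$N_M\le Ct^{2/3}\big(\min\{\log(2+t),\log(2+\kappa)\}\big)^{d-1}.$$

Call $\mathcal G\subseteq\mathcal D$ an *$M$-family* if it contains $M$, all its members are contained in $M$, and $R\in\mathcal G$ implies $R'\in\mathcal G$ for every box $R'$ with $R\subseteq R'\subseteq M$. The main estimate is proved in Section 6.5.

**Lemma 5.4.** *Assume (3). If $\mathcal G$ is an $M$-family and $t_M<\infty$, then $W_{\mathcal G}$ has a bracket of cost at most $C(1+\varphi(t_M))$.*

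### 5.2. Proof of Theorem 3.1

Fix $f\in\mathcal F_{\rm EM}$ with vector $\theta$. Let $\mathcal A$ attain the minimum defining $K(f)$, and list $\mathcal M(\mathcal A)$ as $M_1,\dots,M_k$. All $t_{M_l}$ are finite, and $k\le CK(f)$ by parts 4 and 5 of Lemma 2.1.

Let $\mathcal G_l$ consist of the boxes contained in $M_l$ but in none of $M_1,\dots,M_{l-1}$. These families are disjoint, and $\mathcal G_l$ is an $M_l$-family. Lemma 5.4 provides a bracket for each $W_{\mathcal G_l}$.

A box that lies in no $\mathcal G_l$ belongs to $\mathcal A$. When $R(m)$ is such a box, take $\alpha_m=c_m|R(m)|^{-1/2}$. This reproduces the remaining terms of (4) exactly, at cost at most $2^d\#\mathcal A$ by (H1). Adding the costs and applying Lemma 5.2 gives
$$\mathbb E\,\Gamma(\theta)\le C\Big(\#\mathcal A+k+\sum_l\varphi(t_{M_l})\Big)\le CK(f).\tag{7}$$
Finally, the projection inequality $\langle y-\hat\theta,\theta-\hat\theta\rangle\le0$ can be rewritten as
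$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+2\langle\xi,\hat\theta-\theta\rangle-\|\hat\theta-\theta\|^2.\tag{8}$$
The right side is at most $\|\theta-\theta^*\|^2+\Gamma(\theta)$. Take expectations and divide by $n$. ∎

### 5.3. Proof of Corollary 3.2

Take $\mathcal A=\{R:t_R=\infty\}$. It has at most $C\Lambda$ members, and at most $2^d$ of each shape. By part 4 of Lemma 2.1, $\mathcal M(\mathcal A)$ has at most $1+d\,2^{d+1}$ members of each shape.

Put $T=V(f)\sqrt n$. If $M\in\mathcal M(\mathcal A)$ has shape $(2^{-r_j}\bar n_j)_j$, then $t_M\le2^{d/2}2^{-|r|/2}T$. Since $\varphi$ is increasing and $\varphi(ut)\le u^{2/3}\varphi(t)$ for $u\le1$,
$$\sum_{M\in\mathcal M(\mathcal A)}\varphi(t_M)\le C\varphi(T)\sum_r2^{-|r|/3}\le C\varphi(T).$$
Now apply Theorem 3.1 with $f=f^*$. ∎

### 5.4. Proof of Corollary 3.3

(a) The indicator of a rectangle has at most $2^d$ nonzero coefficients. So in both cases at most $2^dk$ of the $\beta_z^*$ are nonzero. If $t_R>0$, then $P_R$ is positive at one of these points or at $\mathbf n$. Parts 2 and 3 of Lemma 2.1 give $N(f^*)\le Ck\Lambda$.

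(b) Put $T=V\sqrt n$, and fix a shape $(2^{-r_j}\bar n_j)_j$ with $|r|=s$. There are at most $2^{d+s}$ boxes of this shape. By the subadditivity of $u\mapsto u^\gamma$ and part 2 of Lemma 2.1, those with finite $t_R$ satisfy $\sum_Rt_R^\gamma\le C2^{-s\gamma/2}T^\gamma$. Therefore
$$N(f^*)\le C\Lambda+C\sum_{s\ge0}(s+1)^{d-1}\min\{2^s,2^{-s\gamma/2}T^\gamma\}\le C_\gamma\Lambda+C_\gamma T^{\frac{2\gamma}{2+\gamma}}\big(\log(2+T)\big)^{d-1}.$$
Both parts now follow from Theorem 3.1. ∎

### 5.5. Proof of Theorem 3.4

In this subsection and the next, $t_R$ refers to $f^*$. For $\tau\ge1$, let $N_{(\tau)}=\#\{R:t_R>\tau\}$, and write $N=N_{(1)}=N(f^*)$. We use the following lemma, proved in Section 6.6.

**Lemma 5.5.** *Let $\tau\ge1$. Then $N_{(\tau)}\ge c\tau^{-7/10}N$. Moreover, there are vectors $v_1,\dots,v_k$, with $\max\{1,cN_{(\tau)}/\Lambda\}\le k\le N_{(\tau)}$, such that*
$$\Big\|\sum_lu_lv_l\Big\|\ge c\tau\|u\|\qquad\text{for all }u\in\mathbb R^k.\tag{9}$$
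*Either $k=1$ and $v_1=\tau a_{\mathbf n}$, or $v_l=\sum_{z\in S_l}\beta_z^*a_z$ for disjoint sets $S_l\subseteq\mathbb L\setminus\{\mathbf n\}$.*

Write $g=\hat\theta-\theta^*$ and $h=y-\hat\theta=\xi-g$. Since $\hat\theta$ is a projection onto the cone $\mathcal C$,
$$\langle h,a_z\rangle\le0\ \text{ for all }z,\qquad\langle h,a_{\mathbf n}\rangle=0,\qquad\langle h,\hat\theta\rangle=0.\tag{10}$$

*The term $\Lambda$.* Let $z$ range over the points of $\mathbb L$ whose coordinates are all powers of two. There are at least $c\Lambda$ of them, and the unit vectors $e_z=a_z/\|a_z\|$ belong to the first family in Lemma 5.1. Put $S=\sum_z\langle\xi,e_z\rangle_+^2$ and $w=\sum_z\langle\xi,e_z\rangle_+e_z$. By (10) and Lemma 5.1,
$$S=\langle\xi,w\rangle\le\langle g,w\rangle\le C\|g\|\sqrt S .$$
Hence $\mathbb E\|g\|^2\ge c\,\mathbb ES\ge c\Lambda$.

*The term $N/\Lambda^{9/2}$.* Take $v_1,\dots,v_k$ from Lemma 5.5, and write $\Gamma=\Gamma(\theta^*)$. In either case of that lemma, (10) gives
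$$\sum_l|\langle h,v_l\rangle|\le-\langle h,\theta^*\rangle=\langle h,g\rangle=\langle\xi,g\rangle-\|g\|^2\le\Gamma/2 .$$
Let $\zeta=\sum_lu_lv_l$ be the orthogonal projection of $\xi$ onto the span of the $v_l$. Then
$$\|\zeta\|^2=\langle\zeta,g\rangle+\sum_lu_l\langle v_l,h\rangle\le\tfrac12\|\zeta\|^2+\tfrac12\|g\|^2+\tfrac12\Gamma\max_l|u_l|,$$
so that $\|g\|^2\ge\|\zeta\|^2-\Gamma\max_l|u_l|$.

Here $\|\zeta\|^2$ is $\chi^2_k$, and $\mathbb E\Gamma\le CN$ by (7). By (9), each $u_l$ is a centered Gaussian variable with standard deviation at most $C/\tau$. Also $k\le n$, so $\log(ek)\le\log(en)\le\Lambda$. Hence, for suitable constants, each of the events
$$\|\zeta\|^2\ge ck,\qquad\Gamma\le CN,\qquad\max_l|u_l|\le C\sqrt\Lambda/\tau$$
has probability at least $5/6$. With probability at least $1/2$, therefore,
$$\|g\|^2\ge N\big(c\,\tau^{-7/10}\Lambda^{-1}-C\tau^{-1}\Lambda^{1/2}\big).$$
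For $\tau=A\Lambda^5$, the right side equals $N\Lambda^{-9/2}(cA^{-7/10}-CA^{-1})$. A sufficiently large constant $A$ completes the proof. ∎

### 5.6. Proof of Theorem 3.5

If $f\in\mathcal U(f^*)$, then $t_R(f)\le2t_R(f^*)$ for all $R$. Hence $K(f)\le CK(f^*)\le CN$, and the upper bound follows from Theorem 3.1.

For the lower bound, apply Lemma 5.5 with $\tau=1$. Let $E$ be the span of the $v_l$, and write $w\in E$ as $w=\sum_lu_l(w)v_l$. By (9), the linear functionals $u_l$ have norm at most $C$. The set
$$B=\big\{w\in E:\ \max_l|u_l(w)|\le1,\ \ \|w\|^2\le k\big\}$$
satisfies $\theta^*+B\subseteq\mathcal U(f^*)$.

We first bound the volume of $B$. Let $Z$ be a centered Gaussian vector in $E$ with covariance $\delta^2I$, where $\delta>0$ is a sufficiently small constant. Šidák's inequality [18] gives
$$\mathbb P\big(\max_l|u_l(Z)|\le1\big)\ge\prod_l\mathbb P\big(|u_l(Z)|\le1\big)\ge e^{-k},$$
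and the Chernoff bound gives $\mathbb P(\|Z\|^2>k)\le e^{-2k}$. So $\mathbb P(Z\in B)\ge e^{-2k}$. The density of $Z$ is at most $(2\pi\delta^2)^{-k/2}$, whence $\mathrm{vol}_k(B)\ge c^k$.

Now let $w$ be uniform on $B$ and $y=\theta^*+w+\xi$. The mutual information between $w$ and $y$ is at most $\mathbb E\|w\|^2/2\le k/2$. The conditional differential entropy of $w$ given $y$ is thus at least $k\log c-k/2$. Since Gaussian laws maximize entropy for a given second moment, it is also at most $\frac k2\log(2\pi eD/k)$, where $D=\mathbb E\|w-\mathbb E[w\mid y]\|^2$ is the Bayes risk. It follows that $D\ge ck\ge cN/\Lambda$. ∎

## 6. Proofs of technical lemmas

### 6.1. Proof of Lemma 2.1

Part 1 follows from the formula for $P_I$. Part 2 holds because, for intervals of a given length $|I|$, the sets $\{P_I>0\}$ are open intervals of length $2|I|$ spaced $|I|$ apart.

There are $\prod_j(1+\log_2\bar n_j)\le C\Lambda$ shapes, and $\mathbf n$ lies in $\prod_j(1+\lfloor\log_2n_j\rfloor)\ge c\Lambda$ boxes. Together with part 2, this proves part 3.

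If a side of $M\in\mathcal M(\mathcal A)$ is not a root, replace it by its dyadic parent. The resulting box lies in $\mathcal D$, and by maximality it lies in $\mathcal A$. A box has at most $2d$ halves, and each shape has exactly one product of roots. This proves part 4.

By part 1, the expression minimized in $K(f)$ is finite only if $\mathcal A$ contains every box with $t_R=\infty$. So $K(f)\ge c\Lambda$. The choice $\mathcal A=\{R:t_R>1\}$ gives $K(f)\le N(f)+\varphi(1)\,\#\mathcal M(\mathcal A)\le CN(f)$, by parts 3 and 4. ∎

### 6.2. Proof of Lemma 5.1

The claim is a bound on the operator norm of a Gram matrix. Each Gram matrix is a Kronecker product over the coordinates, so we may assume $d=1$. Restriction to $\mathbb L$ only decreases norms, so we may work on all positive integers.

The first family splits into two parts. The vectors with $m$ not a power of two are orthogonal Haar vectors of norm at most one. Those with $m=2^s$ have Gram matrix $(2^{-|s-s'|/2})_{s,s'}$, whose row sums are bounded.

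For the other two families, we have $\sum_i(F(i)-F(i-1))^2\le\int(F')^2$, so it suffices to consider derivatives in $L^2(\mathbb R)$. Let $F_I$ denote either $P_I$ or a hat with $I(m)=I$. It is continuous and piecewise linear with at most four breakpoints, and it is supported in the closed concentric double of $I$. Furthermore,
$$|F_I'|\le2/|I|,\qquad\int F_I'=0,\qquad\int|F_I'|=2 .$$
Let $|J|\le|I|$. If the closed double of $J$ contains no breakpoint of $F_I$, then $F_I'$ is constant there and $\int F_I'F_J'=0$. In every case,
$$\sqrt{|I||J|}\,\Big|\int F_I'F_J'\Big|\le4\sqrt{|J|/|I|}.$$
Given either interval and the length of the other, only a bounded number of pairs have a nonzero integral. The absolute row sums of the Gram matrix are therefore at most $C\sum_{s\ge0}2^{-s/2}$. ∎

### 6.3. Proof of Lemma 5.2

Write (6) as $|W-F|\le G$, where $F$ is the sum of hats and $G$ is the sum of plateaus. Only boxes with $t_R<\infty$ occur in $G$, so $G(\mathbf n)=0$. Thus $W-F-G$ vanishes at $\mathbf n$ and lies between $-2G$ and $0$ on $\mathbb L$.

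Let $\theta'\in\mathcal C$ have coefficients $\beta'_z$. By (5) and the nonnegativity of $\beta_z$ and $\beta_z'$ for $z\ne\mathbf n$,
$$\begin{aligned}\langle\xi,\theta'-\theta\rangle&=\langle\Delta(F+G),\theta'-\theta\rangle+\sum_{z\ne\mathbf n}(\beta_z'-\beta_z)(W-F-G)(z)\\&\le\|\Delta(F+G)\|\,\|\theta'-\theta\|+2\sum_{z\ne\mathbf n}\beta_zG(z).\end{aligned}$$
The last sum equals $\sum_Rb_Rt_R$. Hence $\Gamma(\theta)\le\|\Delta(F+G)\|^2+4\sum_Rb_Rt_R$. By Lemma 5.1, $\|\Delta(F+G)\|^2\le C\big(\sum_m\alpha_m^2+\sum_Rb_R^2\big)$. ∎

### 6.4. Proof of Lemma 5.3

Fix the shape of a sub-box of $M$, with volume $2^{-s}|M|$. There are $2^s$ sub-boxes of this shape. By parts 1 and 2 of Lemma 2.1 they satisfy $\sum_RP_R\le2^dP_M$, so $\sum_Rt_R\le2^{d-s/2}t$. Define the real number $s_*$ by $2^{s_*}=t^{2/3}$. The number of these boxes with $t_R>1$ is at most
$$\min\{2^s,2^{d-s/2}t\}\le2^d\,t^{2/3}\,2^{-|s-s_*|/2}.$$
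The number of such shapes for a given $s$ is at most $(1+s)^{d-1}$. As all sides have length at least one, it is also at most
$$(1+\log_2|M|-s)^{d-1}=(1+\log_2\kappa+s_*-s)^{d-1}.$$
Summing over $s$ with each of these two bounds proves the lemma. ∎

### 6.5. Proof of Lemma 5.4

Coefficients of a bracket that are not mentioned are zero.

**Step 1: a simple bracket.** Suppose that the noise has independent centered coordinates with $L^q$ norms at most $\epsilon$, for some $q>2$. We claim that $W_{\mathcal G}$ has a bracket of cost at most $C_q(\epsilon+\epsilon^2)(1+N_M)$.

For $R(m)\in\mathcal G$ with $t_{R(m)}>1$, take $\alpha_m=c_m|R(m)|^{-1/2}$. By (H1), these coefficients cost at most $2^d\epsilon^2N_M$.

Let $Q$ range over the maximal members of $\{R\in\mathcal G:t_R\le1\}$. Since $\mathcal G$ is an $M$-family, each $Q$ is either $M$ or one half of a box $R\subseteq M$ with $t_R>1$. So there are at most $1+2dN_M$ such $Q$. Let $\mathcal J(Q,r)$ be the set of indices $m$ for which $R(m)\subseteq Q$ and, for each $j$, the $j$th side of $R(m)$ is $2^{-r_j}$ times as long as that of $Q$. Put
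$$b_Q=2^d|Q|^{-1/2}\sum_r\max_{m\in\mathcal J(Q,r)}|c_m|,$$
where an empty maximum is zero. By (H2) and (H3),
$$\sum_{R(m)\subseteq Q}|c_m|H_m\le b_Q|Q|^{1/2}P_Q .$$
Each remaining term of $W_{\mathcal G}$ has $R(m)\subseteq Q$ for some $Q$, so (6) holds.

The Marcinkiewicz–Zygmund inequality and (H1) give $\|c_m\|_{L^q}\le C_q\epsilon|R(m)|^{1/2}$. Since $\#\mathcal J(Q,r)\le2^{d+|r|}$,
$$\|b_Q\|_{L^q}\le C_q\epsilon\sum_r2^{-|r|(1/2-1/q)}\le C_q\epsilon .$$
As $t_Q\le1$, each $Q$ costs at most $C_q(\epsilon+\epsilon^2)$. This proves the claim.

**Step 2: truncation.** Write $t=t_M$. If $t\le1$, then $N_M=0$, and Step 1 with $q=p$ and $\epsilon=1$ proves the lemma. So let $t>1$, and put
$$\kappa=|M|t^{-2/3},\qquad L=\log(2+t)>1,\qquad\ell=\log(2+\kappa).$$
If $\ell\le\sqrt L$, Lemma 5.3 gives $N_M\le Ct^{2/3}L^{(d-1)/2}\le C\varphi(t)$, and Step 1 again suffices. We may therefore assume $\ell>\sqrt L$. Then $\kappa>1/2$ and
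$$\log(2|M|)=\log(2\kappa)+\tfrac23\log t\le C\ell^2 .$$

Let $\lambda=\kappa^{1/4}$, and split $\xi=\xi'+\xi''$, where
$$\xi_i'=\xi_i\mathbb I\{|\xi_i|\le\lambda\}-\mathbb E\big[\xi_i\mathbb I\{|\xi_i|\le\lambda\}\big].$$
Adding the coefficients of brackets for $\xi'$ and $\xi''$ gives a bracket for $\xi$, whose cost is at most twice the sum of the two costs. So the two parts can be treated separately.

With $q=(p+2)/2$, assumption (3) gives $\|\xi_i''\|_{L^q}\le\epsilon:=2\lambda^{-(p-q)/q}$. Both $\epsilon$ and $\epsilon\ell^{d-1}$ are bounded for $\kappa>1/2$. By Step 1 and Lemma 5.3, the part $\xi''$ has a bracket of cost at most $Ct^{2/3}$.

**Step 3: the bounded part.** Now let $c_m=\langle\xi',\psi_m\rangle$. The $\xi_i'$ are independent and centered, with variance at most one and $|\xi_i'|\le2\lambda$. For $0\le s\le\log_2|M|$, let $W_s$ be the sum of the terms $c_mH_m$ with $R(m)\in\mathcal G$ and $|R(m)|=2^{-s}|M|$. This layer involves at most $(s+1)^{d-1}$ shapes and at most $2^{d+s}(s+1)^{d-1}$ terms. By (H3),
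$$|W_s|\le Y_sP_M,\qquad Y_s=\max_{z\in\overline M}|W_s(z)|.$$

Divide each side of $M$ into $2^{s+1}$ equal parts. On each resulting cell, $W_s$ is affine in each variable. So $Y_s$ is a maximum over $(2^{s+1}+1)^d$ fixed points. At any such point, $W_s(z)=\langle\xi',w\rangle$, where $w=\sum_mH_m(z)\psi_m$ and the sum runs over the layer. By (H1), (H2) and Lemma 5.1,
$$\|w\|_\infty\le C(s+1)^{d-1},\qquad\|w\|^2\le C2^{-s}|M|(s+1)^{d-1}.$$
Bernstein's inequality states that
$$\mathbb P\big(|\langle\xi',w\rangle|>C\|w\|\sqrt u+C\lambda\|w\|_\infty u\big)\le2e^{-u}\qquad(u>0).$$
A union bound over the grid, followed by integration of the tail, yields
$$\|Y_s\|_{L^2}\le C2^{-s/2}|M|^{1/2}(s+1)^{d/2}+C\lambda(s+1)^d.\tag{11}$$

The quantity $t^{2/3}L^{(2-d)/3}$ is bounded away from zero for $t>1$. We can thus choose an integer $s_0\ge0$ with $2^{s_0}$ within constant factors of it, and then $s_0+1\le CL$. Take
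$$\alpha_m=c_m|R(m)|^{-1/2}\ \text{ in the layers }s\le s_0,\qquad b_M=|M|^{-1/2}\sum_{s>s_0}Y_s .$$
This is a bracket, and
$$\mathbb E\sum_m\alpha_m^2\le C2^{s_0}L^{d-1}\le C\varphi(t).$$
By (11) and the identity $|M|^{-1/2}=t^{-1/3}\kappa^{-1/2}$,
$$\begin{aligned}\|b_M\|_{L^2}&\le C2^{-s_0/2}L^{d/2}+C\lambda|M|^{-1/2}\big(\log(2|M|)\big)^{d+1}\\&\le Ct^{-1/3}\big(L^{(2d-1)/3}+\kappa^{-1/4}\ell^{2d+2}\big)\le C\frac{\varphi(t)}t .\end{aligned}$$
Since $\varphi(t)/t$ is bounded for $t>1$, we obtain $\mathbb E[b_M^2+b_Mt]\le C(1+\varphi(t))$. ∎

### 6.6. Proof of Lemma 5.5

Let $\mathcal A=\{R:t_R>\tau\}$. By parts 3 and 4 of Lemma 2.1, $\mathcal M(\mathcal A)$ has at most $CN_{(\tau)}$ members, and each has $t_M\le\tau$. Every box outside $\mathcal A$ is contained in one of them. Lemma 5.3 therefore gives
$$N\le N_{(\tau)}+CN_{(\tau)}\,\tau^{2/3}\big(\log(2+\tau)\big)^{d-1}\le C\tau^{7/10}N_{(\tau)}.$$

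If at least half of the boxes in $\mathcal A$ have $t_R=\infty$, then $N_{(\tau)}\le C\Lambda$, and we take $k=1$ and $v_1=\tau a_{\mathbf n}$.

Otherwise, sort the boxes with $\tau<t_R<\infty$ by shape and by the parities of the positions of their sides. Some class $R_1,\dots,R_k$ has $k\ge\max\{1,cN_{(\tau)}/\Lambda\}$ members. The sets $S_l=\{z\in\mathbb L:P_{R_l}(z)>0\}$ are disjoint and do not contain $\mathbf n$. Define $v_l$ from these sets, and let $w=\sum_lu_lv_l$. By (5),
$$\big\langle w,|R_l|^{1/2}\Delta P_{R_l}\big\rangle=u_l\,t_{R_l}.$$
Lemma 5.1 now gives $\tau^2\|u\|^2\le C\|w\|^2$, which is (9). ∎
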